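# A SHAKE-AND-BAKE ALGORITHM FOR BOUNDED POLYHEDRA WITH A POLYNOMIAL MIXING BOUND INDEPENDENT OF THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

We give a shake-and-bake algorithm for the boundary of a $d$-dimensional polytope with $m$ facets, diameter $D$ and inradius $r$. With its parameters chosen from these quantities, it comes within any fixed total variation distance of the uniform distribution after an expected $O((dD/r+D^2/r^2)\log((dD/r)\log m))$ ray computations, from every starting point that lies on exactly one facet. The three classical shake-and-bake algorithms need at least $2^{d-2}$ iterations for such a guarantee, even on the cube.

*Subject classification:* Simulation, random variable generation: rates of convergence on the boundary of a polytope.

---

This paper concerns the work needed to generate a nearly uniform point on the boundary $\partial S$ of a polytope $S\subset\mathbb R^d$ when nothing is assumed about the starting point. Boender et al. (1991) defined the class of *shake-and-bake* (SB) algorithms, which contains *original*, *limping* and *running SB*. Their main theorem bounds the four-step transition density from below by a constant $\delta>0$. Convergence to the uniform distribution is therefore geometric, uniformly in the starting point. Their $\delta$ deteriorates exponentially with $d$, and it also depends on the smallest facet.

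Comets et al. (2009) extended geometric convergence to general domains, without explicit constants. Dieker and Vempala (2015) proved that running SB mixes in $O(\mathcal C^2d^2D^2)$ steps on a convex body of diameter $D$ and curvature at most $\mathcal C$. This excludes polytopes, and it requires a *warm start*, that is, an initial distribution whose density relative to the target is bounded. Janković et al. (2026) introduced *billiard SB*, which reflects the search ray specularly, as in the billiard walk of Gryazina and Polyak (2014). They prove convergence without a rate and list an explicit rate for polytopes as open. For the interior of a convex body, Liu et al. (2026) obtain accelerated mixing of reflected dynamics, again from a warm start.

We prove a polynomial bound that keeps the uniformity in the starting point. The three classical algorithms admit no such bound, because they can be trapped near a vertex (Theorem 3). We therefore change the search. In the new algorithm, *gliding SB*, the search continues from a rejected hit point with the same tangential velocity and a new normal velocity. Let $S$ have $m$ facets and contain a ball of radius $r$, and let $|\partial S|$ be its surface area. With suitable parameters the following hold.

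- The two-step density is at least $1/(2|\partial S|)$, and the error after $n$ iterations is at most $4^{-n}$. An iteration takes an expected $O(\Lambda\log(\Lambda\log m))$ ray computations, where one can always take $\Lambda=2dD/r+D^2/r^2$ (Theorem 2). For the cube one can take $\Lambda=8d$.
- A variant belongs to the class of Boender et al. and satisfies their theorem with $\delta=1/(8|\partial S|)$, at the same order of cost (Corollary 1).
- If a linear map that makes $S$ nearly isotropic is available, the expected cost per iteration can be made $O(d^3\log(d\log m))$, whatever the shape of $S$ (Corollary 2).

Several ingredients are borrowed. The reflection rule is a limiting case of the wall law of Cercignani and Lampis (1971). Lemma 4 adapts Lu's (2026) idea of pairing the velocity with an optimal transport map, which Monmarché and Wang (2026) and Mitra et al. (2026) have developed for Hamiltonian Monte Carlo. Such entropy estimates say nothing about a start at a single point, or about the number of reflections. The two estimates that remove all dependence on the start are Lemmas 2 and 5. The first combines the virial identity with a count like that in the perceptron theorem (Novikoff 1962). The second uses an affine version of the classical unfolding of billiard paths.

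Section 1 describes the algorithm and bounds its cost. Section 2 establishes the rate of convergence. Section 3 gives lower bounds for cubes and boxes.

## 1. THE GLIDING SHAKE-AND-BAKE ALGORITHM

### 1.1. Introduction

Let $d\ge2$, and let
$$S=\{w\in\mathbb R^d: a_i'w\le b_i,\ i=1,\dots,m\},\qquad \|a_i\|=1,$$
be bounded and full-dimensional, with no redundant constraint. Thus $m\ge3$. The set of points at which exactly one constraint is binding is $\partial S^0$, and $a_z$ is the normal at $z\in\partial S^0$. Let $D$ be the diameter of $S$ and $r$ the radius of a ball in $S$. The uniform distributions on $S$ and $\partial S$ are $\mu$ and $\sigma$. For distributions we write $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$. Logarithms are natural.

An SB algorithm draws an absolutely continuous feasible direction at $x\in\partial S^0$, and then either moves to the resulting hit point $y$ or stays at $x$. The density of its moves must have the form
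$$p(y\mid x)=h(x,y)\frac{a_x'(x-y)\;a_y'(y-x)}{\|x-y\|^{d+1}},$$
with $h$ symmetric and bounded away from zero. Running SB always moves. Its direction has density proportional to the cosine of the angle with the inward normal, and its transition density $p_R$ has constant $h$.

We use one more length. Let $H(\rho)$ be the relative entropy of $\rho$ with respect to $\mu$, and $W_2$ the quadratic Wasserstein distance. Fix $L>0$ such that
$$W_2(\rho,\mu)^2\le L^2H(\rho)\quad\text{for all distributions $\rho$ on }S,\tag{1}$$
and put
$$\Lambda=\frac{dL}{r}+\frac{D^2}{r^2}.$$

*Every $L\ge2D$ satisfies (1).* To see this, take $c\in S$. The distribution on $S$ with density proportional to $\exp(-\|w-c\|^2/(2D^2))$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}f^2\le2C\,E\|\nabla f\|^2$ with $C=D^2$ (Bobkov and Ledoux 2000). By bounded perturbation, $\mu$ satisfies it with $C=e^{1/2}D^2$ (Holley and Stroock 1987). This gives (1) with $L^2=2C\le4D^2$ (Otto and Villani 2000; Bobkov, Gentil and Ledoux 2001). For a product of sets, the largest $L$ of the factors suffices (Talagrand 1996).

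Conversely, for $x\in S$ apply (1) to the uniform distribution on $(x+S)/2$. Its relative entropy is $d\log2$, and $W_2$ is at least the distance between the means. Hence $x$ is within $2L\sqrt{d\log2}$ of the centroid, and $D\le4L\sqrt{d\log 2}$. Together with $D\ge2r$, this gives
$$D\sqrt{d+2}\le5dL,\qquad \Lambda\ge4,\qquad d+2\le7\Lambda^2.\tag{2}$$

### 1.2. The Algorithm

Let $\varphi$ be the standard normal density on $\mathbb R^d$. A *Rayleigh variable* $R$ has density $se^{-s^2/2}$ on $s>0$, so that $ER=\sqrt{\pi/2}>5/4$ and $ER^2=2$. A *fresh velocity* at $z$ is defined as follows.

- At $z\in\partial S^0$ it has density $\sqrt{2\pi}\,|a_z'v|\varphi(v)$ on $\{a_z'v<0\}$. Its tangential part is standard normal, and its normal part is an independent $-Ra_z$.
- At an interior point it has distribution $\gamma(dv)=d^{-1}\|v\|^2\varphi(v)\,dv$. Its direction is uniform, and $\|v\|^2$ is chi-square with $d+2$ degrees of freedom.

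In both cases the density is at most 1, speed and direction are independent, and $E\|v\|^2\le d+2$.

The parameters are a rate $\kappa\ge0$ and move probabilities $\beta_1,\dots,\beta_m\in(0,1]$. The main case is that of equal $\beta_i$.

**Step 0.** Choose $x^0\in\partial S^0$ and set $n:=0$.

**Step 1.** Set $z:=x^n$ and draw a fresh velocity $v$ at $z$.

**Step 2.** Compute
$$\tau:=\min\{(b_j-a_j'z)/a_j'v:\ a_j'v>0\},$$
and let $i$ be the minimizing index. Draw $t$ from the exponential distribution with rate $\kappa\|v\|^2$. If $t<\tau$, set $z:=z+tv$, draw a fresh velocity $v$ at $z$, and repeat Step 2. Otherwise set $z:=z+\tau v$.

**Step 3.** With probability $\beta_i$, set $x^{n+1}:=z$ and $n:=n+1$, and go to Step 1.

**Step 4.** Otherwise draw a Rayleigh variable $R$, set $v:=v-(a_i'v+R)a_i$, and go to Step 2.

One execution of Step 2 is a *flight*. It ends in a *turn* if $t<\tau$ and in a *hit* otherwise. A flight is one ray computation. It costs $O(md)$ arithmetic operations, as does an iteration of running SB, which is the special case $\kappa=0$, $\beta_i=1$.

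Let $Q$ be the transition kernel of the iteration points. Let $\sigma_\beta$ be the distribution on $\partial S$ whose density on facet $i$ is proportional to $\beta_i$. For equal $\beta_i$ we have $\sigma_\beta=\sigma$.

### 1.3. Unfolding the Search

Suppose that Step 3 is omitted. The resulting path may be started with a fresh velocity at any point of $S^*=\operatorname{int}S\cup\partial S^0$. Its turns divide it into *legs*. The turning points form a Markov chain, whose kernel we call $K$. An iteration consists of this path stopped at the first accepted hit.

A leg from $z$ can be built from independent variables: a fresh velocity $v_0$, Rayleigh variables $R_1,R_2,\dots$, and an exponential variable $\xi$ with mean 1. It ends at the time $T$ for which
$$\kappa\int_0^T\|v(t)\|^2dt=\xi.$$
Let $N$ be its number of hits. If hit $j$ lies on facet $i_j$, put
$$u_j=a_{i_j}'v_{j-1}>0,\qquad v_j=v_{j-1}-(u_j+R_j)a_{i_j},\qquad c_j=R_j/u_j.$$

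The affine map
$$\Phi_j(w)=w-(1+c_j)(a_{i_j}'w-b_{i_j})a_{i_j}$$
fixes facet $i_j$ pointwise. Its linear part sends $v_{j-1}$ to $v_j$ and has determinant $-c_j$. By induction, the position at a time $t$ during the flight after hit $n$ is
$$\Phi(z+tv_0),\qquad \Phi=\Phi_n\circ\dots\circ\Phi_1,\qquad|\det\Phi|=c_1\cdots c_n.\tag{3}$$
The map $\Phi$ depends only on the facets $i_j$ and the ratios $c_j$.

For given $i_1,\dots,i_n$, each $u_j$ is a function of $v_0,c_1,\dots,c_{j-1}$. Let $f$ be the density of $v_0$, and substitute $R_j=c_ju_j$ successively. On the set of values that produce these facets, $(v_0,c_1,\dots,c_n)$ has density
$$f(v_0)\prod_{j=1}^n c_ju_j^2e^{-c_j^2u_j^2/2}.\tag{4}$$

**Lemma 1.** *Let $A_0\subset\partial S$ have surface measure zero. From any start in $S^*$, with probability one every hit lies in $\partial S^0\setminus A_0$.*

**Proof.** Enlarge $A_0$ to contain $\partial S\setminus\partial S^0$. It suffices to treat one leg. Suppose its first $n$ hits avoid $A_0$. If the next hit lies in $A_0$, then (3) gives $z+tv_0\in\Phi^{-1}(A_0)$ for some $t>0$. For fixed facets and ratios, this confines $v_0$ to a cone over a set of $(d-1)$-dimensional measure zero, which is a Lebesgue null set. By (4) and Fubini's theorem the event has probability zero. Induction on $n$ completes the proof. ∎

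In particular, $Q(x,\cdot)$ is absolutely continuous for every $x\in\partial S^0$.

### 1.4. Computational Efficiency

We have $\tau\le D/\|v\|$. Hence, given its direction, a flight with a fresh velocity ends in a hit with probability at least
$$Ee^{-\kappa D\|v\|}\ge e^{-\kappa D\sqrt{d+2}}.\tag{5}$$
So every iteration ends with probability one.

From here through Section 2 we take
$$\kappa=1/(dL).$$
By (2), the bound (5) is then at least $e^{-5}$. If all $\beta_i$ equal $\beta$, an iteration has on average $1/\beta$ hits. Each fresh velocity ends the iteration in one flight with probability at least $\beta e^{-5}$. Therefore
$$E[\text{flights in an iteration}]\le(1+e^5)/\beta\le150/\beta.\tag{6}$$

The next lemma shows that a leg is cheap even if it starts arbitrarily deep in a corner.

**Lemma 2.** *From every start in $S^*$, $EN\le11\Lambda$. Moreover, all speeds in the leg are bounded by a random variable $U$ with $EU^2\le13\Lambda^2$.*

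**Proof.** Place the origin at the center of the ball of radius $r$. Then $b_i\ge r$ for all $i$, and $\|w\|\le D$ on $S$. Since $\|v_j\|^2=\|v_{j-1}\|^2-u_j^2+R_j^2$, the speeds $\|v_0\|,\dots,\|v_l\|$ are at most
$$U_l=\Big(\|v_0\|^2+\sum_{j\le l}R_j^2\Big)^{1/2}.$$
The inner product of position and velocity grows at rate $\|v\|^2$ during a flight. At hit $j$ it falls by $(u_j+R_j)b_{i_j}\ge rR_j$. For fixed $n$ and $l=\min(n,N)$, it follows that
$$r\sum_{j\le l}R_j\le\xi/\kappa+2DU_l.$$
The event $\{N\ge j\}$ is independent of $R_j$. Put $s=El$ and take expectations:
$$\tfrac54rs\le dL+2D\sqrt{d+2+2s}\le dL+2D\sqrt{d+2}+\tfrac14rs+8D^2/r.$$
By (2), $s\le11dL/r+8D^2/r^2\le11\Lambda$. Now let $n\to\infty$. For $U=U_N$ we obtain $EU^2\le d+2+22\Lambda\le13\Lambda^2$, again by (2). ∎

## 2. THE UNIFORM LIMITING DISTRIBUTION

We now bound the distance to the limiting distribution, uniformly over $\partial S^0$. We need the following result of Brenier (1991) and McCann (1997).

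**Theorem 1.** *Let $\rho$ be absolutely continuous with respect to $\mu$. There is a convex function $\psi$ on $\mathbb R^d$, with $\nabla\psi\in S$ almost everywhere, such that $\nabla\psi$ carries $\rho$ to $\mu$ and*
$$\int\|\nabla\psi(y)-y\|^2\rho(dy)=W_2(\rho,\mu)^2.$$
*The density $\Sigma$ of the absolutely continuous part of the Hessian of $\psi$ satisfies $\det\Sigma=d\rho/d\mu$, $\rho$-almost everywhere.*

(To have $\nabla\psi\in S$ also outside the support of $\rho$, replace $\psi$ by $y\mapsto\sup_{w\in S}(w'y-\psi^*(w))$, where $\psi^*$ is the convex conjugate.)

Our main result is the following.

**Theorem 2.** *Let $L$ satisfy (1), for example $L=2D$. Let $0<\epsilon\le1/4$, $\kappa=1/(dL)$, and*
$$0<\beta_i\le\beta^*(\epsilon):=\frac{\epsilon}{6000\,\Lambda\log(10\Lambda\epsilon^{-1}\log m)}\qquad(i=1,\dots,m).$$
*Then for every $x\in\partial S^0$:*

a. *$\|Q^n(x,\cdot)-\sigma_\beta\|\le\epsilon^n$ for all $n\ge1$;*

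b. *$Q^2(x,A)\ge(1-2\epsilon)\sigma_\beta(A)$ for all measurable $A\subseteq\partial S$.*

*If all $\beta_i$ equal $\beta^*(\epsilon)$, the limiting distribution is uniform, and from every $x$ an iteration takes at most $150/\beta^*(\epsilon)$ flights in expectation.*

Three lemmas precede the proof.

A *state* is a pair $(z,v)$ with $z\in S^*$, where $a_z'v<0$ if $z\in\partial S^0$. Define a finite measure on states by
$$M(dz,dv)=\begin{cases}\kappa\|v\|^2\varphi(v)\,dz\,dv,&z\in\operatorname{int}S,\\ |a_z'v|\varphi(v)\,dz\,dv,&z\in\partial S^0,\end{cases}$$
where $dz$ is volume in the first line and surface measure in the second. Regard $\beta$ as a function equal to $\beta_i$ on facet $i$ and to 0 in the interior, and put
$$Z=\int\beta\,dM=(2\pi)^{-1/2}\int_{\partial S}\beta\,dz.$$

**Lemma 3.**

a. *If a leg starts from $\mu$, its final position and velocity have distribution $\mu\otimes\gamma$.*

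b. *$Q$ is reversible with respect to $\sigma_\beta$.*

c. *In an iteration started from $\sigma_\beta$, the expected number of flights that begin in a set $A$ of states is at most $M(A)/Z$.*

*Parts b and c hold for every $\kappa\ge0$.*

**Proof.** Let $\mathcal F$ be the kernel that sends $(z,v)$ to $(y,-v)$, where $y$ is the end of a flight from $(z,v)$. Fix $v$ and put $\alpha=\kappa\|v\|^2$. Write the chords parallel to $v$ as $\{w+sv:s_-\le s\le s_+\}$ with $w\perp v$. In the interior $dz=\|v\|\,dw\,ds$, and on the boundary $|a_z'v|\,dz=\|v\|\,dw$.

Let $\omega$ be the measure $\alpha\,ds$ on $[s_-,s_+]$ plus a unit mass at each endpoint. Under $M$, flights from $w+sv$ to $w+tv$ have measure
$$\|v\|\varphi(v)\,e^{-\alpha(t-s)}1_{\{s<t\}}\,\omega(ds)\,\omega(dt)\,dw\,dv.\tag{7}$$
This is invariant under $(v,s,t)\mapsto(-v,-t,-s)$. Hence $\mathcal F$ is self-adjoint on $L^2(M)$.

Let $\Pi$ replace the velocity by a fresh one. It samples the conditional distribution of $M$ given $z$, so it is self-adjoint. At boundary states, let $\mathcal B$ reverse the tangential velocity and redraw the normal velocity. At interior states, let $\mathcal B$ vanish. Under $M$ the two components are independent and the tangential one is symmetric, so $\mathcal B$ is self-adjoint. A flight to the boundary followed by Step 4 has kernel $\mathcal F\mathcal B$. Let $\chi$ be the indicator of the interior. Multiplication by $\chi$ or by $\beta$ commutes with $\Pi$ and $\mathcal B$.

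a. A leg followed by a reversal of the velocity has kernel $\sum_{n\ge0}\chi(\mathcal F\mathcal B)^n\mathcal F\chi$. Each term is self-adjoint. By Lemma 2 the sum is stochastic at almost every interior state. It therefore preserves $\chi M$, which is a multiple of $\mu\otimes\gamma$. Since $\gamma$ is symmetric, the reversal may be dropped.

b. Between two flights of an iteration the velocity is updated by the self-adjoint, substochastic kernel $\mathcal U=(1-\beta)\mathcal B+\chi\Pi$. For bounded nonnegative functions $g_1,g_2$ of position,
$$Z\int g_1\,Qg_2\,d\sigma_\beta=\sum_{n\ge0}\int\beta g_1\,(\mathcal F\mathcal U)^n\mathcal F(\beta g_2)\,dM.$$
The right side is symmetric in $g_1$ and $g_2$.

c. On the event that flight $n+1$ takes place, its initial state has density $(\mathcal U\mathcal F)^n\beta/Z$ with respect to $M$. Since $\beta=1-\mathcal U\mathcal F1$, the sum over $n$ telescopes and is at most $1/Z$. ∎

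**Lemma 4.** *If $H(\rho_0)<\infty$, then $H(\rho_0K)\le\frac89H(\rho_0)$.*

**Proof.** Start a leg from $\rho_0$, and let $(Y,V)$ be its final position and velocity. Put $\rho=\rho_0K$ and $\Theta=V/\|V\|$. Let $J(y)$ be the relative entropy, with respect to $\gamma$, of the distribution of $V$ given $Y=y$, and put $\bar J=EJ(Y)$. A Markov kernel does not increase relative entropy. Lemma 3a and the chain rule thus give
$$H(\rho)+\bar J\le H(\rho_0).\tag{8}$$
It remains to prove $H(\rho)\le8\bar J$.

Let $G:\mathbb R^d\to S$ be smooth, and follow $v'(G(z)-z)$ along the leg. Its initial expectation is zero. During a flight its derivative is $v'(\nabla G(z)-I)v$. At hit $j$ it changes by
$$(u_j+R_j)\big(b_{i_j}-a_{i_j}'G(z)\big)\ge0.$$
Consequently
$$E\int_0^Tv(t)'\big(\nabla G(z(t))-I\big)v(t)\,dt\le E\,V'(G(Y)-Y).$$
The leg ends at rate $\kappa\|v(t)\|^2$, so for bounded $g$,
$$Eg(Y,V)=E\int_0^T\kappa\|v(t)\|^2g(z(t),v(t))\,dt.$$
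Combining the last two displays, we get
$$E\,\Theta'\nabla G(Y)\Theta-1\le\kappa\,E\,V'(G(Y)-Y).$$

Take $\psi$ and $\Sigma$ from Theorem 1, and let $G$ run through standard mollifications of $\nabla\psi$. These take values in $S$ and have positive semidefinite derivatives. Almost everywhere, $G\to\nabla\psi$ and $\nabla G\to\Sigma$. Since $\rho$ is absolutely continuous and $E\|V\|<\infty$, Fatou's lemma and dominated convergence yield
$$E\,\Theta'\Sigma(Y)\Theta-1\le\kappa\,E\,V'(\nabla\psi(Y)-Y).\tag{9}$$

We now use the entropy inequality
$$E[g(V)\mid Y=y]\le J(y)+\log\int e^g\,d\gamma$$
twice. First take $g(v)=w'v$. Then
$$\int e^g\,d\gamma=e^{\|w\|^2/2}(1+\|w\|^2/d)\le e^{\|w\|^2},$$
and optimizing over $w$ gives $\|E[V\mid Y=y]\|^2\le4J(y)$. By the Cauchy–Schwarz inequality and (1),
$$E\,V'(\nabla\psi(Y)-Y)\le2L\sqrt{\bar JH(\rho)}.\tag{10}$$

Next take $g(v)=-\frac d2\log(v'\Sigma(y)v/\|v\|^2)$. The matrix $\Sigma(y)$ is positive definite for $\rho$-almost every $y$. The polar formula for the volume of an ellipsoid gives $\int e^g\,d\gamma=(\det\Sigma(y))^{-1/2}$. Using $\log s\le s-1$, we find
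$$\log\det\Sigma(y)\le2J(y)+d\,E[\Theta'\Sigma(y)\Theta-1\mid Y=y].$$
By Theorem 1, the left side has mean $H(\rho)$. From (9), (10) and $d\kappa L=1$,
$$H(\rho)\le2\bar J+2\sqrt{\bar JH(\rho)}\le4\bar J+\tfrac12H(\rho).$$
Thus $H(\rho)\le8\bar J$, and (8) finishes the proof. ∎

Lemma 4 needs a start of finite entropy. Outside an event of small probability, one leg provides it.

**Lemma 5.** *Let $0<\eta\le1/40$ and $\Gamma=\Lambda/\eta$. For a leg from any $z\in S^*$ there is an event $\mathcal G$ of probability at least $1-3\eta$ such that the distribution $\rho$ of the endpoint $Y$, given $\mathcal G$, satisfies $H(\rho)\le\Gamma^3\log m$.*

**Proof.** Let
$$\mathcal G=\{N\le11\Gamma,\ U\le\Gamma,\ \xi\ge\eta\}.$$
By Lemma 2 and Markov's inequality, each of the first two conditions fails with probability at most $\eta$. So does the third, since $1-e^{-\eta}\le\eta$. On $\mathcal G$ we have $T\ge t_0:=\eta/(\kappa\Gamma^2)$ and $u_j\le\Gamma$, and hence
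$$u_j^2e^{-c_j^2u_j^2/2}\le\min(\Gamma^2,c_j^{-2}).$$
Given the velocities, the density of $T$ is at most $\kappa\Gamma^2$ at every time compatible with $\mathcal G$.

Fix a measurable $A\subseteq S$ and facets $i_1,\dots,i_n$. Consider the event that $\mathcal G$ occurs, the leg hits exactly these facets in this order, and $Y\in A$. By (3), (4) and $f\le1$, its probability is at most
$$\int_{t_0}^\infty\kappa\Gamma^2\int_{(0,\infty)^n}\prod_{j=1}^n c_j\min(\Gamma^2,c_j^{-2})\int_{\mathbb R^d}1_A\big(\Phi(z+tv_0)\big)\,dv_0\,dc\,dt.$$
The inner integral equals $\operatorname{vol}(A)/(t^dc_1\cdots c_n)$, so the factors $c_j$ cancel. Furthermore,
$$\int_0^\infty\min(\Gamma^2,c^{-2})\,dc=2\Gamma,\qquad\int_{t_0}^\infty\kappa\Gamma^2t^{-d}\,dt\le t_0^{-d}.$$
Summing over the $m^n$ sequences of facets and over $n\le11\Gamma$ gives
$$\Pr\{Y\in A,\ \mathcal G\}\le2(2m\Gamma)^{11\Gamma}t_0^{-d}\operatorname{vol}(A).$$

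Now $\operatorname{vol}(S)\le D^d$. By (2), $\kappa D\le5/2\le\Lambda$, so $D/t_0\le\Gamma^3$. Since $\Pr(\mathcal G)\ge1/2$, we obtain $d\rho/d\mu\le(2m\Gamma)^{12\Gamma}\Gamma^{3d}$. Finally, (2) gives $\Gamma\ge160$ and $3d\le\Gamma^2/2$, whence
$$H(\rho)\le12\Gamma\log(2m\Gamma)+3d\log\Gamma\le12\Gamma^2\log m+\tfrac12\Gamma^3\le\Gamma^3\log m.\qquad∎$$

**Proof of Theorem 2.** Put
$$\eta=\epsilon/10,\qquad\Gamma=\Lambda/\eta,\qquad k=\lceil46\log(\Gamma\log m)\rceil.$$
Start at any $z\in S^*$, and let $\rho$ be as in Lemma 5. By Lemma 4,
$$H(\rho K^{k-1})\le e^{-(k-1)/9}\,\Gamma^3\log m\le(\Gamma\log m)^{-5}\,\Gamma^3\log m\le\eta^2.$$
Pinsker's inequality gives $\|\rho K^{k-1}-\mu\|\le\eta$, and therefore $\|K^k(z,\cdot)-\mu\|\le4\eta$.

By Lemma 2, the probability that some hit in the first $k$ legs is accepted is at most
$$11\Lambda k\,\beta^*(\epsilon)\le\frac{11\cdot47}{600}\,\eta\le\eta.$$
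Since the velocity is fresh at each turn, we have proved the following.

(∗) *The search from any $z\in S^*$ can be coupled with a search started from $\mu$ so that, with probability at least $1-\epsilon/2$, the former makes $k$ turns and from then on coincides with the latter.*

All the distributions $Q(x,\cdot)$ are thus within $\epsilon/2$ of one fixed distribution. Hence $\|Q(x,\cdot)-Q(y,\cdot)\|\le\epsilon$ for all $x,y\in\partial S^0$, and $Q$ contracts total variation distance by the factor $\epsilon$. By Lemma 3b, $\sigma_\beta$ is stationary. This proves a.

For b, put $g_x=\min(1,dQ(x,\cdot)/d\sigma_\beta)$. By a, $\int g_x\,d\sigma_\beta\ge1-\epsilon$. By a again, $Qg_x\ge1-2\epsilon$ everywhere. Reversibility gives
$$Q^2(x,A)\ge\int g_x\,Q1_A\,d\sigma_\beta=\int_AQg_x\,d\sigma_\beta\ge(1-2\epsilon)\sigma_\beta(A).$$
The bound on the number of flights is (6). ∎

Gliding SB may move within a facet, which an algorithm in the class of Boender et al. cannot do. Discarding these moves puts it in that class.

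**Corollary 1.** *Take $\kappa=1/(dL)$ and all $\beta_i=\beta^*(1/20)$. Set $x^{n+1}:=x^n$ whenever the accepted point lies on the facet of $x^n$. The resulting kernel $\tilde Q$ is that of an SB algorithm, and its transition densities can be chosen so that*
$$p^{(\nu)}(y\mid x)\ge\frac1{8|\partial S|}\qquad(x,y\in\partial S^0,\ \nu\ge3).$$
*An iteration takes $O(\Lambda\log(\Lambda\log m))$ flights in expectation.*

**Proof.** Write $\epsilon=1/20$ and $\beta=\beta^*(\epsilon)$. Let $q(x,y)$ be a jointly measurable density of $Q(x,\cdot)$ with respect to surface measure. By Lemma 3b there is a null set $A_0$ such that, for $x\notin A_0$, $q(x,y)=q(y,x)$ for almost all $y$. Redefine $q(x,y):=q(y,x)$ for $x\notin A_0$, $y\in A_0$. Then replace $q(x,y)$ by
$$\max\{\min(q(x,y),q(y,x)),\ \beta e^{-5}p_R(y\mid x)\}.$$
By (5), the first flight alone contributes at least $\beta e^{-5}p_R$ to the density. So these changes alter each $q(x,\cdot)$ only on a null set.

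For points on different facets, $q/p_R$ is now symmetric and bounded away from zero, as required of $h$. Let $A_x$ be the complement in $\partial S^0$ of the facet of $x$. Then $\tilde Q$ is the SB algorithm whose hit point has density $q(x,\cdot)/Q(x,A_x)$ on $A_x$ and whose move probability is $Q(x,A_x)$.

The orthogonal projections of the other facets cover any given facet, so $\sigma(A_x)\ge1/2$. With $g_x$ as in the last proof, put $\tilde g_x=g_x1_{A_x}$. Then $\tilde Q(x,\cdot)\ge\tilde g_x\sigma$ and $\int(1_{A_x}-\tilde g_x)\,d\sigma\le\epsilon$. Also $\tilde Q1_{A_x}=Q1_{A_x}\ge\frac12-\epsilon$. For every $y\in\partial S^0$,
$$\tilde Q^2\tilde g_x(y)\ge\int\tilde g_y\,\tilde Q\tilde g_x\,d\sigma\ge\int_{A_y}\tilde Q1_{A_x}\,d\sigma-2\epsilon\ge\tfrac12\big(\tfrac12-\epsilon\big)-2\epsilon=\tfrac18.$$
By reversibility, $\tilde Q^3(x,A)\ge\int_A\tilde Q^2\tilde g_x\,d\sigma\ge\sigma(A)/8$. Further steps preserve this bound. The cost follows from (6). ∎

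Unequal move probabilities allow us to remove the ratio $D/r$. The area factor in the next proof is also used by Janković et al. (2026) to correct for rounding.

**Corollary 2.** *Suppose a nonsingular matrix $B$ is given such that the covariance matrix of the uniform distribution on $BS$ has its eigenvalues in $[1,4]$. Gliding SB can be run on $BS$ so that, from every start on exactly one facet, $B^{-1}x^n$ is within $4^{-n}$ of the uniform distribution on $\partial S$, and an iteration takes $O(d^3\log(d\log m))$ flights in expectation.*

**Proof.** In this proof the geometric quantities refer to $BS$. A convex body with identity covariance contains the unit ball about its centroid and lies in the concentric ball of radius $\sqrt{d(d+2)}$ (Kannan, Lovász and Simonovits 1995). Thus $D\le6d$, and we may take $r=1$ and $L=12d$. This gives $\Lambda\le48d^2$. Put
$$\beta^*=\beta^*(1/4),\qquad\beta_i=\beta^*\|B'a_i\|/\|B\|,$$
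where $\|B\|$ is the operator norm. The map $B^{-1}$ multiplies area on facet $i$ by $\|B'a_i\|/|\det B|$. It therefore carries $\sigma_\beta$ to the uniform distribution on $\partial S$, and Theorem 2 gives the rate.

To bound the cost, choose a unit vector $e$ with $\|B'a\|\ge\|B\|\,|e'a|$ for all $a$. Let $\bar\ell$ be the average length of the chords parallel to $e$, taken over the projection of $BS$ along $e$. Conditioning on the chord and applying Jensen's inequality shows that the variance in direction $e$ is at least $\bar\ell^{\,2}/12$. Hence $\bar\ell\le7$. The integral of $|e'a_z|$ over the boundary is twice the area of the projection, so
$$Z\ge\frac{2\beta^*\operatorname{vol}(BS)}{\sqrt{2\pi}\,\bar\ell}\ge\frac{\beta^*\operatorname{vol}(BS)}9.$$

The interior states have $M$-measure $\operatorname{vol}(BS)/L$. By Lemma 3c, an iteration started from $\sigma_\beta$ makes at most $9/(L\beta^*)$ turns on average. It makes $j:=\lceil36/(L\beta^*)\rceil$ or more turns with probability at most $1/4$.

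Apply (∗), with $\epsilon=1/4$, both to this start and to an arbitrary $z\in S^*$. It follows that the search from $z$ makes $k+j$ or more turns with probability at most $\frac14+\frac18+\frac18=\frac12$. By the Markov property at turns, the expected number of turns is at most $2(k+j)=O(d\log(d\log m))$. By Lemma 2, each leg that is begun has conditional expected cost at most $11\Lambda+1=O(d^2)$ flights. ∎

## 3. TWO ELEMENTARY TEST PROBLEMS

For the cube $[0,1]^d$ we may take $L=2$ and $r=1/2$, so that $\Lambda=8d$. Gliding SB and the algorithm of Corollary 1 then reach any fixed accuracy in an expected $O(d\log d)$ flights from every point of $\partial S^0$. The classical algorithms behave quite differently.

**Theorem 3.** *Let $P$ be the kernel of an SB algorithm on $[0,1]^d$ whose direction distribution depends only on the current facet and is invariant under the orthogonal maps that fix its normal. This includes original, limping and running SB. Then*
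$$\sup_{x\in\partial S^0}\|P^n(x,\cdot)-\sigma\|\ge(1-2^{1-d})^n.$$
*In particular, an error of at most $1/2$ from every start requires $n\ge2^{d-2}$.*

**Proof.** On a facet through the origin, the $d-1$ tangential coordinates of the unit direction have independent, uniformly distributed signs. Given $0<\theta<1-2^{1-d}$, there is therefore an $s>0$ such that, on each of these facets, some coordinate of the direction is at most $-s$ with probability at least $\theta$. In that event the hit point is within $\|x\|/s$ of the current point $x$.

If $(1+1/s)^n\|x^0\|<1$, it follows that $\|x^n\|\le(1+1/s)^n\|x^0\|$ with probability at least $\theta^n$, whichever hits are accepted. The $\sigma$-measure of this ball tends to zero as $x^0\to0$. Now let $\theta\uparrow1-2^{1-d}$. The last assertion follows from $(1-2^{1-d})^n\ge1-n2^{1-d}$. ∎

Boender et al. conjectured, from a comparison of their lower bounds, that running SB is the fastest SB algorithm. If speed means the work needed to reach a fixed accuracy from the worst start, Corollary 1 and Theorem 3 show that it can be slower by an exponential factor.

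**Theorem 4.** *Let $S=[-1,1]^{d-1}\times[-\ell,\ell]$ with $\ell\ge1$. Run gliding SB with any $\kappa\ge0$ and any common move probability $\beta$. If $\|Q^n(x,\cdot)-\sigma\|\le1/4$ for all $x\in\partial S^0$, then the expected number of hits in $n$ iterations satisfies*
$$n/\beta\ge(d-1)\ell/32.$$

**Proof.** Start from $\sigma$. In (7), the flights that pass a given point $w+tv$ of a chord have total weight
$$\int_{s<t}e^{-\alpha(t-s)}\,\omega(ds)=1.$$
Hence the distance that a flight travels in the last coordinate, integrated against (7), equals
$$\operatorname{vol}(S)\int|v_d|\varphi(v)\,dv=\sqrt{2/\pi}\,\operatorname{vol}(S),$$
where $v_d$ is the last coordinate of $v$. By Lemma 3b and c,
$$E|x^n_d-x^0_d|\le\frac{2n\operatorname{vol}(S)}{\beta|\partial S|}\le\frac{2n}{\beta(d-1)}.$$

On the other hand, $|x^0_d|\ge\ell/2$ with probability at least $1/2$. From any such start, $x^n_d$ has the opposite sign with probability at least $1/4$. Thus $E|x^n_d-x^0_d|\ge\ell/16$, and the result follows. ∎

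For these boxes we may take $L=4\ell$ and $r=1$, which gives $\Lambda\le12d\ell$ when $1\le\ell\le d$. In this range, no choice of $\kappa$ and $\beta$ improves the cost in Theorem 2 by more than a logarithmic factor. We do not know whether that factor is needed, or whether the term $D^2/r^2$ is needed for more elongated polytopes.
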